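\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\VI}{\mathrm{VI}}
\DeclareMathOperator{\Tr}{Tr}

\title{An elementary proof of existence and uniqueness for infinite horizon
systems of variational inequalities with interconnected obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

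\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of El Asri,
Fakhouri and Ourkiya for the system of variational inequalities of infinite
horizon optimal switching. It uses no backward stochastic differential
equation, no Crandall--Ishii lemma and no stability theorem for viscosity
solutions. Beyond calculus and compactness, its only tools are the Poisson
integral on a ball and the contraction principle. Two examples show that the
printed statement needs a lower bound on the discount factor, depending on the
generators and on the growth class. We prove the theorem under a sharp bound of
this kind. The generators need not be monotone, and the switching costs need
only be continuous, non-negative and without free loops.
\end{abstract}

\section{Introduction}

Let $\I=\{1,\dots,m\}$, $m\ge2$. We look for $v=(v^1,\dots,v^m):\R^k\to\R^m$
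such that, for all $i\in\I$,
\begin{equation}\label{PDE}
\min\Big\{v^i(x)-\max_{j\ne i}\big(v^j(x)-g_{ij}(x)\big),\;
rv^i(x)-\cL v^i(x)-f_i\big(x,v(x),\sigma^\top Dv^i(x)\big)\Big\}=0 .
\end{equation}
Here $r>0$, and $\cL\varphi=\frac12\Tr(\sigma\sigma^\top D^2\varphi)+b\cdot
D\varphi$ is the generator, possibly degenerate, of the diffusion
\begin{equation}\label{SDE}
dX^x_t=b(X^x_t)\,dt+\sigma(X^x_t)\,dB_t,\qquad X^x_0=x .
\end{equation}
When the $f_i$ depend on $x$ alone, \eqref{PDE} is the Bellman system of an
optimal switching problem: a plant earns at the rate $f_i(X_t^x)$ in mode $i$,
pays $g_{ij}(X_t^x)$ to move to mode $j$, and discounts at the rate $r$.

That case was treated by El Asri \cite{E}. The general system was studied by
El Asri, Fakhouri and Ourkiya, whose main result \cite[Theorem 5.1]{EFO} is the
existence and uniqueness of a continuous viscosity solution of polynomial
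growth. Like Hamad\`ene and Morlais \cite{HM} in finite horizon, they assume
that $f_i$ is non-decreasing in $v^j$ for $j\neq i$, and they build the solution
from reflected backward stochastic differential equations (RBSDEs). In finite
horizon the monotonicity was removed by Hamad\`ene, Mnif and Neffati \cite{HMN},
again through RBSDEs. In infinite horizon its removal is posed as an open
problem in \cite[Section 6]{EFO}.

The shortest earlier route to results of this type that we know is analytic. It
is followed by Ishii and Koike \cite{IK} for elliptic systems and by
Lundstr\"om, Nystr\"om and Olofsson \cite{LNO} in finite horizon. One proves a
comparison principle and then applies Ishii's form of Perron's method \cite{I},
with semicontinuous envelopes and a stability lemma. On both routes the hard
part of uniqueness is delegated to the maximum principle for semicontinuous
functions, now known as the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL}. Its
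proof rests on Jensen's lemma and on Alexandrov's theorem on the twice
differentiability of convex functions.

Our main result, Theorem \ref{main}, is the theorem of \cite{EFO} with its
condition on $r$ made precise. A correction is unavoidable: as printed,
existence can fail, and uniqueness among all functions of polynomial growth can
fail for every large $r$ (Example \ref{ex}). We prove existence and uniqueness
among functions of growth $|x|^q$ as soon as $r$ exceeds an explicit threshold,
and both can fail at the threshold. The proof has three parts.
\begin{itemize}
\item \emph{The Poisson integral replaces the Crandall--Ishii lemma.} In the
coordinates $\xi\mapsto a+\sigma(a)\xi$, the second order part of $\cL$ at a
point $a$ is half the Laplacian. If a function with constant Laplacian agrees
with a continuous function on a sphere and at its centre, their difference has
an interior maximum, as in Rolle's theorem. Since the Laplacian is constant, it
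does not matter where this maximum lies. So we never need a point at which two
functions are both twice differentiable.
\item \emph{Perron's method is run with continuous functions.} One local
modification shows that the infimum of the continuous supersolutions is a
subsolution. No envelope is taken, and there is no passage to the limit in the
equation.
\item \emph{The dependence of $f_i$ on $v$ is restored at the end}, by a
contraction which the comparison principle provides directly. For this reason
monotonicity is not needed.
\end{itemize}

The first part is our contribution. Its ingredients are classical:
sup-convolutions \cite{JLS}, the penalization of \cite[Lemma 3.1]{CIL}, and
comparison with a Poisson integral as in the theory of subharmonic functions. We
have not seen them combined in this way. (A different way around the
Crandall--Ishii lemma, by eikonal test functions, is proposed in the preprint
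\cite{O}; we use nothing from it.) The second part is a deterministic version of
the stochastic Perron method of Bayraktar and S\^{\i}rbu \cite{BS}, which was
applied to switching in \cite{BCP}. The freezing in the third part is used for
RBSDEs in \cite{CEK,HMN}, and a weighted supremum norm with the same kind of
threshold is used for scalar equations in \cite{BGJ}. The use of the no free
loop condition is taken from \cite{IK}, as it is in \cite{EFO}.

Section 2 contains the assumptions, the examples and two weight functions.
Section 3 proves the substitute for the Crandall--Ishii lemma. Section 4 proves
comparison, and Section 5 proves existence and the main theorem. The appendix,
on which nothing else depends, gives a variant of the condition on $r$ in terms
of the moment constant used in \cite{EFO}.

\section{Assumptions and problem formulation}

For $q\ge0$, let $\Pi_q$ be the class of scalar or vector functions on $\R^k$
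bounded by a multiple of $1+|x|^q$, and let $\Pi^g=\bigcup_q\Pi_q$.
Inequalities, infima and suprema of vectors are taken componentwise, and a
scalar is identified with the vector whose components all equal it. We write
$|y|_\infty=\max_i|y^i|$ and $|\sigma|^2=\Tr(\sigma\sigma^\top)$. The following
assumptions hold throughout.

\medskip\noindent
\textbf{[H1]} The maps $b:\R^k\to\R^k$ and $\sigma:\R^k\to\R^{k\times d}$ are
Lipschitz.

\smallskip\noindent
\textbf{[H2]} Each $f_i:\R^k\times\R^m\times\R^d\to\R$ is continuous in $x$,
uniformly with respect to $(y,z)$. There are $q,\Lambda,K\ge0$ such that
$f_i(\cdot,0,0)\in\Pi_q$ and
\[
|f_i(x,y,z)-f_i(x,y',z')|\le\Lambda|y-y'|_\infty+K|z-z'| .
\]

\noindent
\textbf{[H3]} The $g_{ij}$ are continuous and non-negative, and
$g_{i_1i_2}+g_{i_2i_3}+\dots+g_{i_li_1}>0$ on $\R^k$ whenever $l\ge2$ and
$i_1,\dots,i_l$ are distinct.

\medskip
These are [H1], [H2](i)--(ii) and [H3](i)--(ii) of \cite{EFO}, without the
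growth condition on $g_{ij}$. We do not assume their monotonicity condition
[H2](iii), their condition [H3](iii) that $g_{ij}\in C^2$ and $\cL g_{ij}\le0$,
or their [H4].

We say that $\varphi$ \emph{touches $u$ from above (below) at $x$} if $\varphi$
is $C^2$ near $x$ and $u-\varphi$ has a local maximum (minimum) at $x$. Put
$M_i(x,y)=\max_{j\ne i}(y^j-g_{ij}(x))$ and
\[
F_i(x,y,\varphi)=\min\big\{y^i-M_i(x,y),\;
ry^i-\cL\varphi(x)-f_i(x,y,\sigma^\top D\varphi(x))\big\}.
\]

\begin{definition}
An upper semicontinuous $u:\R^k\to\R^m$ is a \emph{subsolution} of \eqref{PDE}
if $F_i(x,u(x),\varphi)\le0$ whenever $\varphi$ touches $u^i$ from above at $x$.
A lower semicontinuous $u:\R^k\to\R^m$ is a \emph{supersolution} if
$F_i(x,u(x),\varphi)\ge0$ whenever $\varphi$ touches $u^i$ from below at $x$.
A \emph{(viscosity) solution} is a function which is both.
\end{definition}

This is the usual equivalent form of the definition by jets used in \cite{EFO}.

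We turn to the discount factor. Condition [H5] of \cite{EFO} asks that $q\ge2$
and $r>C_q$, where $C_q$ is an unspecified constant such that
\begin{equation}\label{moment}
\E|X^x_t|^q\le C_qe^{C_qt}(1+|x|^q),\qquad t\ge0,\ x\in\R^k .
\end{equation}
The proofs there also take $r$ larger than constants coming from the $f_i$, and
the comparison argument uses the weight $1+|x|^2$, which controls only
subquadratic growth. Restrictions of both kinds have to appear in the statement.

\begin{example}\label{ex}
Let $k=d=1$ and $g_{ij}=1$. In both cases below, [H1]--[H3] of \cite{EFO} hold
in full.

(a) Let $b=\sigma=0$, $r>1$ and $f_i=ry^i+1$. Then [H5] holds with $q=2$ and
$C_q=1$. But $F_i\le-1$, so there is no solution.

(b) Let $b(x)=x$, $\sigma(x)=sx$ with $s\ge0$, and $f_i=\Lambda y^i+K|z|$. Every
large $r$ can be written as
\[
r=\Lambda+\gamma+\gamma Ks+\tfrac12\gamma(\gamma-1)s^2
\quad\text{with }\gamma\ge2 .
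\]
Then $v^1=\dots=v^m=c|x|^\gamma$ is a classical solution for each $c\ge0$. So
uniqueness in $\Pi^g$ fails however large $r$ is.
\end{example}

To state the right condition, let
$\cA\varphi=\cL\varphi+K|\sigma^\top D\varphi|$ and
$\rho_\gamma(x)=(1+|x|^2)^{\gamma/2}$ for $\gamma\geq0$. Then
\begin{equation}\label{rho}
\frac{\cA\rho_\gamma}{\rho_\gamma}
=\gamma\,\frac{x\cdot b+\frac12|\sigma|^2+K|\sigma^\top x|}{1+|x|^2}
+\frac{\gamma(\gamma-2)}2\,\frac{|\sigma^\top x|^2}{(1+|x|^2)^2}.
\end{equation}
The two functions of $x$ on the right are bounded, by [H1]. Hence
\[
\mu(\gamma)=\max\Big\{0,\ \limsup_{|x|\to\infty}
\frac{\cA\rho_\gamma(x)}{\rho_\gamma(x)}\Big\}
\]
is finite and continuous in $\gamma$. Until the appendix we assume

\medskip\noindent
\textbf{[H5$'$]} $\quad r>\Lambda+\mu(q)$.

\medskip
Since \eqref{moment} remains true when $C_q$ is increased, [H5$'$] follows from
[H5] for a suitable choice of $C_q$. The appendix deals with an arbitrary
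choice. Equality cannot be allowed in [H5$'$]: it holds in Example \ref{ex}(a),
and in Example \ref{ex}(b) with $q=\gamma$. We use [H5$'$] only through the next
lemma, in which $\asymp$ means equality up to a factor lying between two
positive constants.

\begin{lemma}\label{weight}
There are $\lambda<r-\Lambda$, $q'>q$ and continuous functions $W\asymp\rho_q$,
$W'\asymp\rho_{q'}$ such that every $\psi=\theta W+\delta W'$ with
$\theta,\delta\ge0$ satisfies
\begin{equation}\label{W}
\cA\varphi(x)\le\lambda\psi(x)\quad
\text{whenever $\varphi$ touches $\psi$ from below at $x$.}
\end{equation}
\end{lemma}

\begin{proof}
Choose $q'>q$ and $\lambda$ with $\max\{\mu(q),\mu(q')\}<\lambda<r-\Lambda$. Let
$W=A+\rho_q$ and $W'=A+\rho_{q'}$ with $A>0$. The inequalities
$\cA W\le\lambda W$ and $\cA W'\le\lambda W'$ hold outside a ball independent of
$A$. They hold inside it for large $A$, because $\lambda>0$. As $\cA$ is
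sublinear, $\cA\varphi(x)\le\cA\psi(x)\le\lambda\psi(x)$.
\end{proof}

\section{Test functions at a maximum point of a sum}

If smooth functions $u_1,\dots,u_N$ have a sum which is maximal at $\bar x$,
then $\sum\sigma^\top Du_l(\bar x)=0$ and $\sum\cL u_l(\bar x)\le0$. We extend
this to semicontinuous functions. The one fact we quote is that a continuous
function on a sphere in $\R^d$ extends continuously to the closed ball as a
function which is smooth and harmonic inside. The extension is the Poisson
integral \cite[Theorem 2.6]{GT}, or an affine function if $d=1$.

\begin{lemma}\label{sum}
Let $u_1,\dots,u_N:\R^k\to\R$ be upper semicontinuous, and let their sum attain
its maximum at $\bar x$. Then there are points $x_l$ and functions $\varphi_l$,
depending on an integer $n$, such that $\varphi_l$ touches $u_l$ from above at
$x_l$ and, as $n\to\infty$,
\[
x_l\to\bar x,\qquad u_l(x_l)\to u_l(\bar x),\qquad
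\sum_l\sigma^\top D\varphi_l(x_l)\to0,\qquad
\sum_l\cL\varphi_l(x_l)\le o(1).
\]
\end{lemma}

\begin{proof}
We may assume that $\bar x$ is the only maximum point: subtract $|x-\bar x|^4$
from $u_1$, and add it to $\varphi_1$ at the end. Let $\cB$ be the closed unit
ball centred at $\bar x$. The function
\[
\Phi(x_1,\dots,x_N,a)=\sum_l\big(u_l(x_l)-n|x_l-a|^2\big)
\]
attains a maximum $\Phi^*\ge\sum u_l(\bar x)$ on $\cB^N\times\R^k$. From now on,
$a$ is the last coordinate of a maximum point. It is the barycentre of the other
coordinates, so $a\in\cB$. Put $S=\sigma(a)$,
$Q=\{\xi\in\R^d:|\xi|\le n^{-3}\}$ and
\[
U_l(\xi)=\max_{x\in\cB}\big\{u_l(x)-n|x-a-S\xi|^2\big\},\qquad\xi\in Q .
\]
The $U_l$ are continuous, and $\sum U_l\le\Phi^*$ with equality at $\xi=0$.

\medskip\noindent\textbf{Step 1: Choice of the points.}
For $l<N$, take the harmonic extension of $U_l|_{\partial Q}$ and add a multiple
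of $n^{-6}-|\xi|^2$, so as to obtain a function $\Psi_l$ equal to $U_l$ on
$\partial Q$ and at $0$. Let $\Psi_N=\Phi^*-\sum_{l<N}\Psi_l$. Then
\begin{equation}\label{lap}
\text{the Laplacians $\Delta\Psi_1,\dots,\Delta\Psi_N$ are constants with sum $0$.}
\end{equation}
For every $l\le N$, the function $U_l-\Psi_l$ vanishes at $0$ and is
non-positive on $\partial Q$. So it attains its maximum over $Q$ at an interior
point $\xi_l$. Let $x_l\in\cB$ realize the maximum defining $U_l(\xi_l)$. Then
\begin{equation}\label{joint}
(x_l,\xi_l)\ \text{ maximizes }\ u_l(x)-n|x-a-S\xi|^2-\Psi_l(\xi)\
\text{ over }\cB\times Q .
\end{equation}

\medskip\noindent\textbf{Step 2: Convergence.}
On $\cB\times Q$ we have $n|x-a-S\xi|^2=n|x-a|^2+O(n^{-2})$ uniformly. Hence
$u_l(x_l)-n|x_l-a|^2\ge U_l(0)-O(n^{-2})$, and
\begin{equation}\label{near}
\Phi(x_1,\dots,x_N,a)\ge\Phi^*-O(n^{-2}).
\end{equation}
In particular,
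\begin{equation}\label{terms}
\sum_l\big(u_l(\bar x)-u_l(x_l)\big)+\sum_ln|x_l-a|^2\le O(n^{-2}).
\end{equation}
The $u_l$ are bounded above on $\cB$, so $x_l-a\to0$. By \eqref{terms} and upper
semicontinuity, every limit point of $a$ maximizes $\sum u_l$. Thus
$x_l\to\bar x$. Each term on the left of \eqref{terms} now has a non-negative
lower limit, so each tends to $0$.

Replacing $a$ by the barycentre of the $x_l$ increases $\Phi(x_1,\dots,x_N,a)$
by $\frac nN|\sum(x_l-a)|^2$. So \eqref{near} gives $\sum(x_l-a)=O(n^{-3/2})$.
With $p_l=2n(x_l-a-S\xi_l)$, we have obtained
\begin{equation}\label{lim}
u_l(x_l)\to u_l(\bar x),\qquad n|x_l-a|^2\to0,\qquad
|p_l|\,|x_l-a|\to0,\qquad\sum_lp_l\to0 .
\end{equation}

\medskip\noindent\textbf{Step 3: The test functions.}
Let $n$ be so large that all the $x_l$ are interior to $\cB$. Fix $l$ and put
$\tau=\sigma(x_l)$. Choose a $d\times k$ matrix $R$ with $R\tau e=e$ for all
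$e\perp\ker\tau$, and define
\[
\varphi_l(x)=n|x-a-S\xi(x)|^2+\Psi_l(\xi(x)),\qquad
\text{where }\xi(x)=\xi_l+R(x-x_l).
\]
By \eqref{joint}, $\varphi_l$ touches $u_l$ from above at $x_l$, and
$G(\xi)=n|x_l-a-S\xi|^2+\Psi_l(\xi)$ has an interior minimum at $\xi_l$. From
$DG(\xi_l)=0$ we get $D\varphi_l(x_l)=p_l$. Moreover,
\[
\langle D^2\varphi_l(x_l)\tau e,\tau e\rangle
\le2n|(\tau-S)e|^2+\langle D^2\Psi_l(\xi_l)e,e\rangle
\qquad\text{if $e\perp\ker\tau$ or $e\in\ker\tau$.}
\]
In the first case this is an equality, since $\xi(x_l+t\tau e)=\xi_l+te$. In the
second it reads $0\le\langle D^2G(\xi_l)e,e\rangle$. Summing over an orthonormal
basis of $\R^d$ made of such vectors, we find
\[
\Tr\big(\sigma\sigma^\top D^2\varphi_l\big)(x_l)
\le2n|\sigma(x_l)-\sigma(a)|^2+\Delta\Psi_l .
\]
Since $b$ and $\sigma$ are Lipschitz, \eqref{lim} gives
\[
\sigma^\top D\varphi_l(x_l)=\sigma(a)^\top p_l+o(1),\qquad
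\cL\varphi_l(x_l)\le\tfrac12\Delta\Psi_l+b(a)\cdot p_l+o(1).
\]
Sum over $l$, and use \eqref{lap} and $\sum p_l\to0$.
\end{proof}

\section{Uniqueness: the comparison principle}

A \emph{frozen generator} is a family $h=(h_i(x,z))_{i\in\I}$ which does not
depend on $y$ and satisfies [H2] with the same $q$ and $K$. We write $\VI(h)$
for the system \eqref{PDE} with $h$ in place of $f$.

\begin{proposition}\label{comp}
Let $h,h'$ be frozen generators with $h\le h'+(r-\lambda)\theta W$ for some
$\theta\ge0$. If $u\in\Pi_q$ is a subsolution of $\VI(h)$ and $v\in\Pi_q$ is a
supersolution of $\VI(h')$, then $u\le v+\theta W$.
\end{proposition}

\begin{proof}
Let $\delta>0$ and $\psi=\theta W+\delta W'$. The functions $u^i-v^i-\psi$ are
upper semicontinuous and tend to $-\infty$ at infinity. So their maximum over
$x$ and $i$ is attained at some point $\bar x$. Let $J$ be the set of indices
attaining it at $\bar x$. It suffices to show that this maximum is non-positive,
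and then to let $\delta\to0$.

\medskip\noindent\textbf{Step 1: An index whose obstacle is inactive.}
First,
\begin{equation}\label{obst}
v^i(\bar x)\ge v^j(\bar x)-g_{ij}(\bar x)\qquad\text{for all }i\ne j .
\end{equation}
Indeed, let $x_n$ minimize $v^i+n|\cdot-\bar x|^2$ on the closed unit ball
centred at $\bar x$. Then $x_n\to\bar x$, and for large $n$ the supersolution
inequality at $x_n$ gives $v^i(\bar x)\ge v^i(x_n)\ge v^j(x_n)-g_{ij}(x_n)$. Take
the lower limit.

Suppose that for each $i\in J$ there is $j\ne i$ with
$u^i(\bar x)\le u^j(\bar x)-g_{ij}(\bar x)$. Subtracting \eqref{obst} shows that
$j\in J$. Iterating $i\mapsto j$, we reach a cycle. Adding the inequalities for
$u$ along it shows that its total cost at $\bar x$ is non-positive, contrary to
[H3]. We may therefore fix $i\in J$ with $u^i(\bar x)>M_i(\bar x,u(\bar x))$.

\medskip\noindent\textbf{Step 2: Adding three inequalities.}
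Apply Lemma \ref{sum} to $u^i$, $-v^i$ and $-\psi$, and put
$z_l=\sigma^\top D\varphi_l(x_l)$. Since $u^i(x_1)\to u^i(\bar x)$ and
$M_i(\cdot,u(\cdot))$ is upper semicontinuous, $u^i(x_1)>M_i(x_1,u(x_1))$ for
large $n$. The subsolution property, the supersolution property and \eqref{W}
then give
\begin{align*}
ru^i(x_1)&\le\cL\varphi_1(x_1)+h_i(x_1,z_1),\\
-rv^i(x_2)&\le\cL\varphi_2(x_2)-h'_i(x_2,-z_2),\\
-\lambda\psi(x_3)&\le\cL\varphi_3(x_3)-K|z_3| .
\end{align*}
The generators are continuous in $x$ uniformly in $z$, and $z_1+z_2+z_3\to0$.
Hence
\[
h_i(x_1,z_1)-h'_i(x_2,-z_2)=h_i(\bar x,z_1)-h'_i(\bar x,-z_2)+o(1)
\le(r-\lambda)\psi(\bar x)+K|z_3|+o(1).
\]
Add the three inequalities and let $n\to\infty$. The result is
$r(u^i-v^i-\psi)(\bar x)\le0$.
\end{proof}

\section{Existence of the viscosity solution}

\begin{proposition}\label{perron}
For every frozen generator $h$, the system $\VI(h)$ has exactly one continuous
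solution in $\Pi_q$.
\end{proposition}

\begin{proof}
Uniqueness follows from Proposition \ref{comp} with $\theta=0$. Let $\cV^+$
(resp.\ $\cV^-$) be the set of continuous supersolutions (resp.\ subsolutions)
in $\Pi_q$. Choose $\theta$ with $|h(\cdot,0)|_\infty\le(r-\lambda)\theta W$. By
\eqref{W} and $g_{ij}\ge0$, we have $\pm\theta W\in\cV^\pm$. Put $v=\inf\cV^+$
and $\underline v=\sup\cV^-$. Then $v$ is upper semicontinuous, $\underline v$
is lower semicontinuous, and Proposition \ref{comp} gives
\[
-\theta W\le\underline v\le v\le\theta W .
\]
We claim that $v$ is a subsolution and $\underline v$ a supersolution.
Proposition \ref{comp} then gives $v\le\underline v$, so that $v=\underline v$
is a continuous solution.

Let $F_i$ be formed with $h$. It is continuous in $(x,y)$, non-decreasing in
$y^i$ and non-increasing in $y^j$ for $j\ne i$. It depends on $\varphi$ only
through $D\varphi(x)$ and $D^2\varphi(x)$, and is non-increasing in the latter.
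We use nothing else, and $-F_i(x,-y,-\varphi)$ has the same properties. So it is
enough to prove the claim for $v$. Observe that
\begin{equation}\label{lower}
\begin{gathered}
\text{if $w$ is a supersolution, $\tilde w\le w$ and $\tilde w^i(x)=w^i(x)$,}\\
\text{then $\tilde w$ satisfies the $i$-th supersolution inequality at $x$.}
\end{gathered}
\end{equation}
Indeed, a function touching $\tilde w^i$ from below at $x$ also touches $w^i$,
and lowering the other components does not decrease $F_i$. In particular $\cV^+$
is stable under finite minima.

Suppose that $\varphi$ touches $v^i$ from above at $x_0$ and that
$F_i(x_0,v(x_0),\varphi)>0$. Adding a constant and $|x-x_0|^4$ to $\varphi$, we
may assume that $\varphi(x_0)=v^i(x_0)$ and that $\varphi>v^i$ elsewhere near
$x_0$. There are $\varepsilon>0$ and a closed ball $\cB$ centred at $x_0$ such
that
\begin{equation}\label{room}
F_i(x,y,\varphi)>0\quad\text{if }x\in\cB,\quad y^i\ge\varphi(x)-\varepsilon,
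\quad y^j\le v^j(x_0)+\varepsilon\ \ (j\ne i).
\end{equation}
After shrinking $\cB$, the strict inequalities
\[
w^i<\varphi\ \text{ on }\partial\cB,\qquad
w^j<v^j(x_0)+\varepsilon\ \text{ on }\cB\quad(j\ne i)
\]
hold for $w=v$. Near any given point of the set concerned, each of them
therefore holds for some member of $\cV^+$. By compactness, they all hold for a
finite minimum $w\in\cV^+$.

Choose $\delta\in(0,\varepsilon)$ with $w^i<\varphi-\delta$ on $\partial\cB$.
Define $\tilde w$ from $w$ by replacing $w^i$ with $\min\{w^i,\varphi-\delta\}$
on $\cB$. It is continuous and belongs to $\Pi_q$. To see that it is a
supersolution, by \eqref{lower} we need only check the $i$-th inequality at
points $x$ where $\tilde w^i(x)<w^i(x)$. Near such a point
$\tilde w^i=\varphi-\delta$. So if $\chi$ touches $\tilde w^i$ from below at $x$,
then $F_i(x,\tilde w(x),\chi)\ge F_i(x,\tilde w(x),\varphi)>0$ by \eqref{room}.
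Thus $\tilde w\in\cV^+$. But $\tilde w^i(x_0)=v^i(x_0)-\delta$, which
contradicts the definition of $v$.
\end{proof}

\begin{theorem}\label{main}
Assume \textup{[H1]--[H3]} and \textup{[H5$'$]}.
\begin{itemize}
\item[(i)] The system \eqref{PDE} has exactly one continuous viscosity solution
$v$ in $\Pi_q$.
\item[(ii)] It is the only one in $\Pi_\gamma$ for every $\gamma\ge q$ with
$r>\Lambda+\mu(\gamma)$. If this inequality holds for all $\gamma\ge q$, it is
the only one in $\Pi^g$.
\item[(iii)] If each $f_i$ is non-decreasing in $y^j$ for $j\neq i$, then every
subsolution in $\Pi_q$ lies below $v$, and every supersolution in $\Pi_q$ lies
above $v$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The continuous $\R^m$-valued functions in $\Pi_q$ form a Banach space for
the norm $\|w\|=\sup|w|_\infty/W$. For $w$ in this space,
$h^w_i(x,z)=f_i(x,w(x),z)$ is a frozen generator. Let $\cT w$ be the solution of
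$\VI(h^w)$ given by Proposition \ref{perron}. Since
$|h^w-h^{w'}|_\infty\le\Lambda\|w-w'\|\,W$, Proposition \ref{comp} gives
\[
\|\cT w-\cT w'\|\le\frac{\Lambda}{r-\lambda}\,\|w-w'\| .
\]
As $\Lambda<r-\lambda$, the map $\cT$ has exactly one fixed point. Its fixed
points are precisely the continuous solutions of \eqref{PDE} in $\Pi_q$.

(ii) Apply (i) with $\gamma$ in place of $q$.

(iii) Under this assumption, the proof of \eqref{lower} applies to \eqref{PDE}
itself. So if $u\in\Pi_q$ is a supersolution, then so is $\tilde u=\min\{u,v\}$.
Let $\theta=\sup|v-\tilde u|_\infty/W$. Then $\tilde u$ is a supersolution of
$\VI(h^v-\Lambda\theta W)$, and Proposition \ref{comp} gives
$0\le v-\tilde u\le\frac{\Lambda}{r-\lambda}\theta W$. Hence $\theta=0$, that
is, $u\ge v$. For a subsolution $u$, argue in the same way with $\max\{u,v\}$
and $\VI(h^v+\Lambda\theta W)$.
\end{proof}

Part (iii) is the comparison principle \cite[Proposition 4.1]{EFO} in the class
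$\Pi_q$. As for (ii), formula \eqref{rho} shows that $\mu\equiv0$ if
$|\sigma(x)|=o(|x|)$ and $x\cdot b(x)\le o(|x|^2)$ at infinity. This includes
bounded coefficients. In that case $r>\Lambda$ gives existence and uniqueness in
the whole of $\Pi^g$. For general Lipschitz coefficients, Example \ref{ex}(b)
shows that the restriction on $\gamma$ cannot be removed.

\section{Conclusion}

Existence and uniqueness for \eqref{PDE} follow from Lemma \ref{sum}, one local
modification of a supersolution and one contraction. The argument does not use
the monotonicity of the generators, so it also answers, under [H5$'$], the first
question raised in \cite[Section 6]{EFO}. The representation of the solution by
RBSDEs, which is the main tool of \cite{EFO}, is neither used nor reproved here.
Lemma \ref{sum} relies on the linearity of the second order part of the
equation, and we do not claim that it replaces the Crandall--Ishii lemma for
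fully nonlinear equations.

\appendix
\section{The discount factor and the moment condition}

We show that any constant $C_q$ valid in \eqref{moment} may replace $\mu(q)$, up
to a term proportional to $K$.

\begin{proposition}
Assume \textup{[H1]--[H3]}, $q\ge2$ and \eqref{moment}, and let $\nu>C_q$. There
is a constant $c$, depending only on $b,\sigma,q,C_q$ and $\nu$, such that parts
(i) and (iii) of Theorem \ref{main} hold with \textup{[H5$'$]} replaced by
$r>\Lambda+\nu+cK$.
\end{proposition}

Thus $r>\Lambda+C_q$ suffices if the $f_i$ do not depend on $z$. If they depend
on $x$ alone, condition [H5] of \cite{EFO} suffices exactly as printed.

\begin{proof}
It is enough to prove Lemma \ref{weight} with $\lambda=\nu+cK$. Let
$P_tw(x)=\E w(X^x_t)$. For each $\gamma\geq0$ there is $C$ with
$|\cL\rho_\gamma|\le C\rho_\gamma$. By It\^o's formula and Gronwall's lemma,
\begin{equation}\label{two}
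e^{-Ct}\rho_\gamma\le P_t\rho_\gamma\le e^{Ct}\rho_\gamma .
\end{equation}
By \eqref{moment}, we can fix $T>0$ with $P_T\rho_q\le\frac12e^{\nu T}\rho_q$.
For $q'=q+\varepsilon$ with $\varepsilon>0$ small, H\"older's inequality and
\eqref{two} give
\[
P_T\rho_{q'}\le(P_T\rho_q)^{1-\varepsilon}(P_T\rho_{q+1})^{\varepsilon}
\le e^{\nu T}\rho_{q'} .
\]
Put $W=\int_0^Te^{-\nu t}P_t\rho_q\,dt$ and
$W'=\int_0^Te^{-\nu t}P_t\rho_{q'}\,dt$. By \eqref{two}, $W\asymp\rho_q$ and
$W'\asymp\rho_{q'}$. We have $|D\rho_q|\le q\rho_{q-1}$, and the standard
estimate $\E|X^x_t-X^{x'}_t|^2\le C|x-x'|^2$ holds for $t\le T$. With the
Cauchy--Schwarz inequality and \eqref{two}, these yield
\begin{equation}\label{lip}
|W(x)-W(x')|\le C|x-x'|\big(\rho_{q-1}(x)+\rho_{q-1}(x')\big).
\end{equation}
The same holds for $W'$ with $q'$. In particular both functions are continuous.

Let $\varphi$ touch $\psi=\theta W+\delta W'$ from below at $x$. By \eqref{lip}
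and the linear growth of $\sigma$, we have
$|\sigma^\top D\varphi(x)|\le c\,\psi(x)$, with $c$ as in the statement. With
$w=\theta\rho_q+\delta\rho_{q'}$, the Markov property gives, for $s>0$,
\[
e^{-\nu s}P_s\psi-\psi
=\int_0^se^{-\nu t}P_t\big(e^{-\nu T}P_Tw-w\big)\,dt\le0 .
\]
Add a constant to $\varphi$ and multiply it by a cut-off function. Since
$\psi\ge0$, we may thus assume that $\varphi\in C_c^2(\R^k)$, $\varphi\le\psi$
and $\varphi(x)=\psi(x)$. Then
\[
\cL\varphi(x)=\lim_{s\downarrow0}\frac{P_s\varphi(x)-\varphi(x)}s
\le\lim_{s\downarrow0}\frac{e^{\nu s}-1}s\,\psi(x)=\nu\psi(x).
\]
Hence $\cA\varphi(x)\le(\nu+cK)\psi(x)$, which is \eqref{W}.
\end{proof}

\end{document}
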